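# A Sharp Warm-Start Radius for Low-Rank ADMM Splitting in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank ADMM of Han et al. (2024a) writes the variable of a semidefinite program as $UV^\top$. It penalizes $U-V$ with weight $\gamma$ and the constraints with weight $\rho$, and it starts from an approximate solution. We determine how accurate this start must be when $\gamma\gg\rho$, where the subproblems are well conditioned and the existing theory does not apply. For every nondegenerate, strictly complementary program, an error of order $\sqrt{\rho/\gamma}$ suffices. If the constraint matrices commute, as in MaxCut, a tolerance independent of $\gamma$ suffices. Our main result is that the order $\sqrt{\rho/\gamma}$ is sharp in general. We construct a $2\times2$ program whose only feasible point is positive definite, and on which the method fails from most warm starts at a constant multiple of this distance. At every factorization rank $r\ge2$, the iterates collapse to rank one and stay infeasible, although every KKT point is optimal. Shortening the multiplier step by the factor $\rho/\gamma$ restores a fixed tolerance.

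**Keywords:** semidefinite programming, ADMM, low-rank factorization, warm start, rank collapse

## 1 Introduction

We consider the linear semidefinite program (SDP)
$$\min_{X\in\mathbb S^n}\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal A(X)=b,\quad X\succeq0,\tag{1}$$
where $\mathcal A(X)_i=\langle A_i,X\rangle$ for symmetric matrices $A_1,\dots,A_m$.

Large instances are often solved through the factorization $X=VV^\top$, $V\in\mathbb R^{n\times r}$, of Burer and Monteiro (2003). Much of the theory asks when this factorization has spurious local minima (Boumal et al., 2020; Waldspurger and Waters, 2020; O'Carroll et al., 2022). Splitting methods use two factors to obtain easier subproblems. Chen and Goulart (2023) treat diagonal constraints. For general constraints, Han et al. (2024a) apply the alternating direction method of multipliers (ADMM), with penalty $\rho$, to
$$\min_{U,V\in\mathbb R^{n\times r}}\ \langle C,UV^\top\rangle+\frac\gamma2\|U-V\|^2\quad\text{s.t.}\quad\mathcal A(UV^\top)=b.\tag{2}$$
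They call the method LRADMM. It can be unstable from arbitrary points, so their solver LoRADS first runs the Burer–Monteiro method to a fixed tolerance.

Their paper gives two reasons to take $\gamma$ large. It brings the two factors together, and it makes the linear systems well conditioned. Their convergence theorem, however, needs $\rho$ to grow at least linearly with $\gamma$, while their solver caps $\rho$. One might expect a good warm start to remove this restriction. For large $\gamma$, the quadratic model of (2) at an SDP solution is convex, and two-block ADMM on such models converges for every penalty (Chen et al., 2019). We therefore ask: *how accurate must the warm start be when $\gamma/\rho$ is large?*

We make three contributions. First, we prove linear convergence from within distance $c\sqrt{\rho/\gamma}$ of a regular solution. The radius is independent of $\gamma$ when the $A_i$ commute.

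Second, and mainly, we prove a matching lower bound. On one fixed instance, most starts in a ball of radius $K\sqrt{\rho/\gamma}$ lose rank and never converge, even with the exact multiplier. Hence no tolerance independent of $\gamma$ is safe. A block version fails for $\gamma=\rho$, the choice made in the GPU solver of Han et al. (2024b).

Third, we show that a shorter multiplier step gives a radius independent of $\gamma$, with no commutativity assumption.

The closest local theory is that of Ding et al. (2025). They show that, near a regular solution, gradient descent solves the factorized augmented Lagrangian subproblems at a linear rate. There the multiplier is held fixed during each subproblem, whereas LRADMM moves it after every sweep.

Cycles of descent–ascent methods are known for specially designed objectives (Hsieh et al., 2021; Mourrat, 2026; Ha, 2026). Zheng (2026) uses noncommuting matrices, chosen by an adversary, to defeat Oja's algorithm. In our example the algorithm generates the harmful matrices itself, from a fixed SDP. The instability is a second-order resonance of the kind studied by Cherry (1925), and we isolate it by classical averaging (Sanders et al., 2007).

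Section 2 derives the limiting flow of LRADMM. Section 3 gives the upper and lower bounds, Section 4 treats the shorter step, and Section 5 concludes. The proofs are in Appendix A.

**Notations.** Both $\|\cdot\|$ and $|\cdot|$ denote Euclidean (Frobenius) norms, and $\mathcal B_\delta(V)$ is the ball of radius $\delta$ around $V$. We write $\mathcal A^*y=\sum_iy_iA_i$ and $\mathrm i=\sqrt{-1}$. The relation $f\asymp g$ means $f=O(g)$ and $g=O(f)$.

## 2 The Low-Rank ADMM and Its Limiting Flow

### 2.1 The Iteration

The augmented Lagrangian of (2) is
$$\mathcal L_\rho(U,V,\lambda)=\langle C,UV^\top\rangle+\frac\gamma2\|U-V\|^2+\langle\lambda,\mathcal A(UV^\top)-b\rangle+\frac\rho2\|\mathcal A(UV^\top)-b\|^2 .$$
Starting from $(V^0,\lambda^0)$, LRADMM repeats
$$\begin{aligned}U^{k+1}&=\operatorname*{argmin}_U\mathcal L_\rho(U,V^k,\lambda^k),\\ V^{k+1}&=\operatorname*{argmin}_V\mathcal L_\rho(U^{k+1},V,\lambda^k),\\ \lambda^{k+1}&=\lambda^k+\rho\big(\mathcal A(U^{k+1}(V^{k+1})^\top)-b\big).\end{aligned}\tag{3}$$

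**Assumption 1.** There are a feasible $X^*$ and a vector $\lambda^*$ with $S^*=C+\mathcal A^*\lambda^*\succeq0$ and $S^*X^*=0$. Moreover:

1. $\operatorname{rank}X^*+\operatorname{rank}S^*=n$.
2. $(\mathcal A^*y)X^*=0$ implies $y=0$.
3. If $Z\in\mathbb S^n$, $S^*Z=0$ and $\mathcal A(Z)=0$, then $Z=0$.

These conditions are strict complementarity and primal and dual nondegeneracy (Alizadeh et al., 1997). We allow any $r\ge\operatorname{rank}X^*$. Let $\mathcal V=\{V\in\mathbb R^{n\times r}:VV^\top=X^*\}$, and fix $V^*\in\mathcal V$.

### 2.2 The Regime of Large $\gamma$

Put
$$h=\sqrt{\rho/\gamma},\qquad y=\frac{\lambda-\lambda^*}{\sqrt{\rho\gamma}},\qquad \tilde S=S^*/\rho .$$
The optimality conditions of the subproblems turn (3) into
$$\begin{aligned}U&=V-\big[h\mathcal A^*y+h^2\tilde S+h^2\mathcal A^*(\mathcal A(UV^\top)-b)\big]V,\\ V_+&=U-\big[h\mathcal A^*y+h^2\tilde S+h^2\mathcal A^*(\mathcal A(UV_+^\top)-b)\big]U,\\ y_+&=y+h\big(\mathcal A(UV_+^\top)-b\big).\end{aligned}\tag{4}$$
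Both linear systems are positive definite, so the map $T_h:(V,y)\mapsto(V_+,y_+)$ is analytic in $(V,y,h)$. It satisfies $T_h=\mathrm{id}+h\mathcal F+O(h^2)$, where $\mathcal F$ is the vector field
$$\dot V=-2(\mathcal A^*y)V,\qquad \dot y=\mathcal A(VV^\top)-b.\tag{5}$$

The linearization of (5) at a solution is an undamped oscillator. Contraction comes only from the terms of order $h^2$. At distance $\delta$, it competes with nonlinear terms of relative size $h\delta$, which suggests a threshold at $\delta\asymp h$.

## 3 Warm-Start Analysis of LRADMM

### 3.1 Convergence from an Accurate Warm Start

We measure the error by
$$D_k^2=\operatorname{dist}(V^k,\mathcal V)^2+\frac{\|\lambda^k-\lambda^*\|^2}{\rho\gamma}.$$

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\rho>0$. There are $c,\gamma_0>0$, depending only on the data, $r$ and $\rho$, with the following property. Let $\gamma\ge\gamma_0$, and suppose that either*

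*(i) $D_0\le c\sqrt{\rho/\gamma}$, or*

*(ii) the matrices $A_1,\dots,A_m$ commute and $D_0\le c$.*

*Then $(U^k,V^k,\lambda^k)\to(\bar V,\bar V,\lambda^*)$ for some $\bar V\in\mathcal V$, and $D_k^2\le2(1-c\rho/\gamma)^kD_0^2$.*

In case (ii), $C$ need not commute with the $A_i$, so MaxCut is covered. The proof uses a conserved quantity of (5). Related quantities appear for hidden bilinear games (Flokas et al., 2019), and commutativity plays a similar role for reparametrized gradient flows (Li et al., 2022).

### 3.2 A Resonant Instance

The instance has two small parameters $\kappa,\eta>0$. Let $X^*=\operatorname{diag}(1,\eta^2)$ and
$$\bar E_1=\frac1{\sqrt5}\begin{pmatrix}2&1\\1&\frac12+3\kappa\end{pmatrix},\quad \bar E_2=\frac1{\sqrt5}\begin{pmatrix}-1&2\\2&-4-2\kappa\end{pmatrix},\quad \bar E_3=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
Apply the Gram–Schmidt process, in the inner product $\operatorname{tr}(EE'X^*)$, to obtain an orthonormal basis $E_1,E_2,E_3$ of $\mathbb S^2$. Set
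$$C=0,\qquad A_i=\tfrac12\omega_iE_i\ \text{ with }\ \omega=(1,2,\eta),\qquad b=\mathcal A(X^*).\tag{6}$$

The map $\mathcal A$ is bijective on $\mathbb S^2$. Hence $X^*$ is the only feasible point, and Assumption 1 holds with $\lambda^*=0$.

Problem (2) has no spurious KKT point. At any KKT point, $\widehat U=(U+V)/2$ satisfies $(\mathcal A^*\lambda)\widehat U=0$ and $\widehat U\widehat U^\top\succeq X^*\succ0$. This forces $\lambda=0$, and then $U=V$.

The flow (5) induces a flow on $(X,y)$, where $X=VV^\top$. Its frequencies at the solution are $1$, $2$ and $\eta$. To describe it, write $w=(\alpha,\beta,d,\sigma)\in\mathbb C^2\times\mathbb R^2$. Put $w^*=(0,0,1,0)$, $\Omega w=(\mathrm i\alpha,2\mathrm i\beta,0,0)$ and
$$G(w)=\left(\frac{\kappa\bar\alpha\beta-\sigma\alpha}{10},\ \ \frac{2(\kappa\alpha^2-\sigma\beta)}5,\ \ -2\sigma d,\ \ \frac{d-1}2+\frac{|\alpha|^2+|\beta|^2}4\right).$$

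**Lemma 1.** *Fix $\kappa\in(0,1]$. For all small $\eta$, there are analytic coordinates $w$ for $(X,y)$ that cover the ball $|w-w^*|\le5$. They send $(X^*,0)$ to $w^*$, and $d$ is $\det X$ times a positive function. The flow reads*
$$\dot w=\Omega w+\eta G(w)+O(\eta^2|w-w^*|^2),\qquad \dot d=-2\eta\big(\sigma+O(\eta)\big)d,$$
*with constants independent of $\eta$.*

The two $\kappa$-terms in $G$ have the same sign, so the oscillations $\alpha$ and $\beta$ amplify each other. The multiplier $\sigma$ responds by becoming positive, and this drives the determinant to zero. The next lemma follows the whole process in the presence of errors.

**Lemma 2.** *Fix $\vartheta\in(0,1)$, and let $\kappa$ be sufficiently small. Let $w(t)$ be a Lipschitz curve on $[0,T]$ or $[0,\infty)$ with $d(t)\ge0$, and put $\delta=|w(0)-w^*|$. Suppose that*
$$0<\delta\le\kappa^3,\qquad|\alpha(0)|\ge\vartheta\delta,\qquad\operatorname{Re}\big(\bar\alpha(0)^2\beta(0)\big)\ge-\kappa^3\delta^3,\tag{7}$$
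$$|w'-G(w)|\le\kappa^3\big(|w-w^*|^2+\delta^2\big)\quad\text{almost everywhere.}\tag{8}$$
*Then $|w(t)-w^*|\le3$ throughout. On an infinite interval, $\sigma(t)\ge\kappa/2$ for all large $t$.*

### 3.3 Rank Collapse

**Theorem 2.** *For every $\theta\in(0,1)$, there is an instance (6) with the following property. For each $r\ge2$ there are $K,\delta_0,c>0$ such that, whenever*
$$K\sqrt{\rho/\gamma}\le\delta\le\delta_0,\qquad\|\lambda^0-\lambda^*\|\le\rho,$$
*and $V^0$ is uniform on $\mathcal B_\delta(V^*)$, the following hold with probability at least $1-\theta$.*

1. *The iterates of LRADMM are bounded.*
2. *The second singular value of $V^k$ is $O\big((1-c\sqrt{\rho/\gamma})^k\big)$ as $k\to\infty$.*
3. *$\liminf_k\|\mathcal A(U^k(V^k)^\top)-b\|\ge c$. The same holds for the output $\widehat U^k(\widehat U^k)^\top$, where $\widehat U^k=(U^k+V^k)/2$.*

*For fixed $r$ and $\delta$, the conclusions persist on a neighborhood of the data $(\mathcal A,b)$ that does not depend on $\rho$ or $\gamma$.*

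For this instance, (4) depends on the parameters only through $h$. Take $\lambda^0=\lambda^*$. By Theorems 1 and 2, the largest ball around $V^*$ from which LRADMM always converges has radius
$$\Theta\big(\sqrt{\rho/\gamma}\big)\qquad\text{as }\rho/\gamma\to0 .$$
This is consistent with the theorem of Han et al. (2024a), whose lower bound on $\rho$ excludes this regime.

Tying $\gamma$ to $\rho$ does not remove the problem, because the relevant ratio also involves the scale of $X^*$.

**Corollary 1.** *Form a block-diagonal SDP from $N$ copies of this instance, each with right-hand side $b/N$, so that the solution has trace $1+\eta^2$. Take any $\gamma=\rho$, $\lambda^0=0$ and $K/\sqrt N\le\delta\le\delta_0$. Draw the blocks of $V^0$ independently and uniformly from $N^{-1/2}\mathcal B_\delta(V^*)$. With probability at least $1-\theta^N$, the constraint residual has positive lower limit.*

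## 4 A Damped Multiplier Step

Small dual steps are a known way to stabilize ADMM (Hong and Luo, 2017; Zhang and Luo, 2020). The scaling in Section 2.2 indicates the size needed here. Keep both subproblems, and replace the last line of (3) by
$$\lambda^{k+1}=\lambda^k+\frac{\rho^2}{\gamma}\big(\mathcal A(U^{k+1}(V^{k+1})^\top)-b\big).\tag{9}$$
Oscillation and damping then have the same order. Let $\tilde D_k^2=\operatorname{dist}(V^k,\mathcal V)^2+\|\lambda^k-\lambda^*\|^2/\rho^2$.

**Theorem 3.** *Suppose Assumption 1 holds, and fix $\rho>0$. There are $c,\gamma_0>0$ such that, if $\gamma\ge\gamma_0$ and $\tilde D_0\le c$, the iteration with step (9) converges to $(\bar V,\bar V,\lambda^*)$ for some $\bar V\in\mathcal V$. Moreover, $\tilde D_k^2\le2(1-c\rho/\gamma)^k\tilde D_0^2$.*

The tolerance no longer depends on $\gamma$, and the rate has the same order as in Theorem 1.

## 5 Conclusion

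For large $\gamma/\rho$, the worst-case warm-start radius of LRADMM has order $\sqrt{\rho/\gamma}$. Beyond it, the method can discard a rank that the solution needs, and extra columns do not prevent this. Commuting constraints or a shorter multiplier step give a fixed radius.

Our constants are not explicit, and we report no experiments. The lower bound uses an exact $1{:}2$ resonance, although failure at any fixed tolerance persists under perturbation. The radius for nonresonant instances remains open.

## A Complete Proofs

The letters $c$ and $B$ denote small and large positive constants that may change from line to line.

### A.1 Proof of Theorem 1

The set $\mathcal V$ is the orbit of $V^*$ under right multiplication by orthogonal matrices, and $T_h$ commutes with this action. Let $D(z)$ be the distance from $z=(V,y)$ to the compact manifold of fixed points $\mathcal V\times\{0\}$. We may assume that the nearest point is $z^*=(V^*,0)$. Then $z=z^*+u$ and $D(z)=|u|$, where $u$ lies in the normal space
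$$\mathcal N=\{(\Delta,y):V^{*\top}\Delta\text{ is symmetric}\}.$$

Define $J\Delta=\mathcal A(\Delta V^{*\top})$, so that $J^\top y=(\mathcal A^*y)V^*$. Put $H=\tilde S+2J^\top J$. Linearizing (4) gives
$$T_h'(z^*)u=\big(\Delta-2hJ^\top y-2h^2H\Delta,\ \ y+2hJ\Delta-3h^2JJ^\top y\big)+O(h^3|u|).$$
The terms of order $h$ cancel in the squared norm, so
$$|T_h'(z^*)u|^2=|u|^2-h^2q(u)+O(h^3|u|^2),\tag{10}$$
where
$$q(u)=4\langle\Delta,\tilde S\Delta\rangle+4|J\Delta|^2+2|J^\top y|^2 .$$

We claim that $q$ is positive definite on $\mathcal N$. If $q(u)=0$, then $y=0$ by Assumption 1(2). Also $S^*\Delta=0$ and $J\Delta=0$, so Assumption 1(3) gives $\Delta V^{*\top}+V^*\Delta^\top=0$. Multiply by $\Delta V^{*\top}$ and take the trace. Since $V^{*\top}\Delta$ is symmetric, we obtain
$$\|V^{*\top}\Delta\|^2+\|\Delta V^{*\top}\|^2=0.$$
By Assumption 1(1), the columns of $\Delta$ lie in the range of $V^*$. Hence $\Delta=0$.

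*Case (i).* The map $(T_h-\mathrm{id})/h$ is smooth in $(z,h)$, so $T_h(z)-z^*=T_h'(z^*)u+O(h|u|^2)$. By (10),
$$D(T_hz)^2\le\big(1-ch^2+Bh^3+BhD(z)\big)D(z)^2 .$$
If $h$ and $D_0/h$ are small, the rate follows by induction.

*Case (ii).* For $x\in\mathbb R^m$, put $\check V=\exp(-\mathcal A^*x)V$. The derivative of $\mathcal A(\check V\check V^\top)$ in $x$ at $(V^*,0)$ is $-2JJ^\top$, which is invertible. For $V$ near $\mathcal V$, the equation $\mathcal A(\check V\check V^\top)=b$ therefore has a unique small solution $x(V)$, and it is smooth. Define the orthogonally invariant function
$$\mathcal E(V,y)=\operatorname{dist}(\check V,\mathcal V)^2+\Big[\tfrac12\|V\|^2-\tfrac12\|\check V\|^2-b^\top x\Big]+|y|^2 .$$
By commutativity, $\dot x=-2y$ and $\check V$ is constant along (5). The bracket thus has derivative $-2y^\top\dot y$, so $\mathcal E$ is conserved.

Let $\check\Delta$ be the projection of $\Delta$ onto $\ker J$. Up to $O(|u|^2)$, we have $\check V-V^*=\check\Delta$ and $J^\top x=\Delta-\check\Delta$. The tangent space of $\mathcal V$ lies in $\ker J$, so $\check\Delta$ is normal to $\mathcal V$. Expanding the exponential shows that the bracket is $|J^\top x|^2+O(|u|^3)$. Hence $\mathcal E=D^2+O(D^3)$.

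Conservation gives $\mathcal E\circ T_h-\mathcal E=h^2R(z,h)$ with $R$ smooth. Both $R$ and $\nabla_zR$ vanish at $z^*$. The quadratic part of $\mathcal E$ at $z^*$ is the squared norm of the projection onto $\mathcal N$. By (10), the quadratic part of $R$ on $\mathcal N$ is therefore at most $-q(u)+Bh|u|^2$. It follows that
$$\mathcal E(T_hz)\le\mathcal E(z)-h^2\big(c-Bh-BD(z)\big)D(z)^2 .$$
This gives the rate on a neighborhood independent of $h$.

In both cases, $|z^{k+1}-z^k|$ and $\|U^{k+1}-V^k\|$ are $O(D_k)$. The iterates therefore converge as stated. ∎

### A.2 Proof of Lemma 1

The Gram–Schmidt formulas give $E_i=\bar E_i+O(\eta^2)$ for $i=1,2$, and $\eta E_3=\bar E_3+O(\eta^2)$. These matrices are analytic in $\eta$. In particular, $E_3X^*=O(\eta)$. Put
$$\xi_i=\frac{\langle E_i,X-X^*\rangle}{2\eta},\qquad\upsilon_i=\frac{y_i}\eta,\qquad\zeta_i=\xi_i+\mathrm i\upsilon_i .$$
By orthonormality, $X-X^*=\eta\sum_l\xi_l(E_lX^*+X^*E_l)$. Substituting in (5) gives the exact equations
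$$\dot\zeta_i=\mathrm i\omega_i\zeta_i-\eta\sum_{j,l}\Gamma_{ijl}\,\omega_j\upsilon_j\xi_l,\qquad\Gamma_{ijl}=\operatorname{tr}\big((E_iE_j+E_jE_i)E_lX^*\big).$$
All estimates below are uniform for bounded $\zeta$.

*The first two modes.* Let $(q_1,q_2)=(1,2)/\sqrt5$ be the off-diagonal entries of $\bar E_1,\bar E_2$, and put $Q=q_1\xi_1+q_2\xi_2$. Fix $i\le2$. For every $j$ we have $\omega_j\Gamma_{ij3}=O(\eta)$. For $l\le2$ we have $\omega_3\Gamma_{i3l}=q_iq_l+O(\eta^2)$. Thus
$$\dot\zeta_i=\mathrm i\omega_i\zeta_i-\eta\Big(\sum_{j,l\le2}\bar\Gamma_{ijl}\,\omega_j\upsilon_j\xi_l+q_i\upsilon_3Q\Big)+O(\eta^2|\zeta|^2),\tag{11}$$
where $\bar\Gamma_{ijl}=e_1^\top(\bar E_i\bar E_j+\bar E_j\bar E_i)\bar E_le_1$. Since $\bar E_1\bar E_2e_1=\frac{6\kappa}5e_2$ and $\bar E_2\bar E_1e_1=-\frac{2\kappa}5e_2$,
$$\bar\Gamma_{112}=12\kappa\,5^{-3/2},\qquad\bar\Gamma_{121}=\bar\Gamma_{211}=4\kappa\,5^{-3/2}.$$

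*The third mode.* Put $\chi=\eta\operatorname{tr}E_3=1+O(\eta^2)$, and define
$$\sigma=\chi\upsilon_3,\qquad d=\frac{\det X}{\eta^2}\exp\Big(-2\eta\sum_{l\le2}\xi_l\operatorname{tr}E_l\Big).$$
The function $d$ is analytic in $(\xi,\eta)$. Its affine part in $\xi$ is exactly $1+2\chi\xi_3$, and at $\eta=0$ it equals $1+2\xi_3-Q^2$. Hence $d=1+2\chi\xi_3-Q^2+O(\eta|\xi|^2)$, and
$$\dot\sigma=\eta\chi\xi_3=\tfrac\eta2(d-1+Q^2)+O(\eta^2|\zeta|^2).\tag{12}$$
Along (5), $\det X$ has logarithmic derivative $-2\eta\sum_j\omega_j\upsilon_j\operatorname{tr}E_j$. By (11), the exponential factor cancels the terms with $j\le2$, leaving
$$\dot d=\big(-2\eta\sigma+O(\eta^2|\zeta|^2)\big)d.\tag{13}$$

*Averaging.* Assign frequencies $1,2,-1,-2$ to $\zeta_1,\zeta_2,\bar\zeta_1,\bar\zeta_2$, and frequency $0$ to $d$ and $\sigma$. Call a monomial resonant if its total frequency equals that of the variable in whose equation it appears. The resonant terms of order $\eta$ in (11) are
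$$\tfrac{\mathrm i}4(2\bar\Gamma_{121}-\bar\Gamma_{112})\bar\zeta_1\zeta_2-\tfrac12q_1^2\sigma\zeta_1\quad(i=1),\qquad \tfrac{\mathrm i}4\bar\Gamma_{211}\zeta_1^2-\tfrac12q_2^2\sigma\zeta_2\quad(i=2).$$
The resonant part of $Q^2$ in (12) is $(q_1^2|\zeta_1|^2+q_2^2|\zeta_2|^2)/2$. With $\alpha=q_1\zeta_1$ and $\beta=-\mathrm iq_2\zeta_2$, the resonant terms of (11)–(13) are exactly $\eta G$.

The remaining terms of order $\eta$ are quadratic monomials, and none occurs in (13). Suppose $\eta M$ is one of them, with frequency $\nu'$, in the equation of a variable with frequency $\nu\ne\nu'$. Subtract $\eta M/(\mathrm i(\nu'-\nu))$ from that variable. This removes $\eta M$ and changes the equations by $O(\eta^2|\zeta|^2)$.

Doing so for all these monomials defines $w$ and gives the stated equations. The map $\zeta\mapsto w$ is analytic in $(\zeta,\eta)$. At $\eta=0$ it is a polynomial bijection with polynomial inverse. For small $\eta$, it is therefore a uniformly bi-Lipschitz chart covering the required ball. For later use, note that
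$$w-w^*=\big(q_1\zeta_1,\ -\mathrm iq_2\zeta_2,\ 2\chi\xi_3,\ \chi\upsilon_3\big)+O(|\zeta|^2).\tag{14}$$
∎

### A.3 Proof of Lemma 2

Constants in this proof depend only on $\vartheta$. Each step applies for as long as the curve is defined.

*Coordinates.* Write
$$\alpha=e^{\tau/10}p_1,\qquad\beta=e^{2\tau/5}p_2,\qquad d=e^{2\tau}g,\qquad g=1-|p|^2/2 .$$
For $d\ge0$ and $(\alpha,\beta,d)\ne0$, the number $\tau$ is the unique root of a strictly monotone equation. It depends smoothly on $w$, and $|p|^2\le2$. Define
$$Z=\bar p_1^2p_2,\qquad F=\operatorname{Re}Z,\qquad s=\frac{5F}{20g+|p_1|^2+4|p_2|^2},\qquad v=\sigma-\kappa s,$$
$$\varphi=\frac{e^{2\tau/5}+4e^{-\tau/5}}5,\qquad\psi=\frac{e^{2\tau}g-1}2+\frac{e^{\tau/5}|p_1|^2+e^{4\tau/5}|p_2|^2}4 .$$
The denominator of $s$ is at least $2$. Direct substitution turns $w'=G(w)$ into
$$p'=\kappa f(p,\tau),\qquad\tau'=-v+\kappa s(\varphi-1),\qquad v'=\psi-\kappa^2\nabla s\cdot f,\tag{15}$$
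where
$$f=\Big(\tfrac1{10}\big(e^{2\tau/5}\bar p_1p_2-\varphi sp_1\big),\ \ \tfrac25\big(e^{-\tau/5}p_1^2-\varphi sp_2\big)\Big).$$

We work in the region $|\tau|,|v|\le1$. The bounds below keep the curve inside it. There $\psi(p,0)=0$ and $\partial_\tau\psi\ge c$, so
$$W=\frac{v^2}2+\int_0^\tau\psi(p,\tau')\,d\tau'\ \asymp\ \tau^2+v^2 .$$
By (8), our curve satisfies (15) up to errors $O(\varepsilon)$, where $\varepsilon=\kappa^3(|p|^2+W+\delta^2)$. Differentiating gives
$$g'=-2\kappa\varphi sg+O(|p|\varepsilon),\tag{16}$$
$$Z'=\tfrac\kappa5\Big[|p_1|^2\big(e^{2\tau/5}|p_2|^2+2e^{-\tau/5}|p_1|^2\big)-3\varphi sZ\Big]+O(|p|^2\varepsilon),\tag{17}$$
$$W'=\kappa s(\varphi-1)\psi+O\big(\kappa^2|v||f|+\kappa\tau^2|f|+\sqrt W\varepsilon\big).\tag{18}$$
Since $s$ and $f$ are $O(|p|^2)$, equation (18) implies
$$(\sqrt W)'\le B\kappa|p|^2(\sqrt W+\kappa)+B\varepsilon.\tag{19}$$
We also have $sF=O(|p_1|^4|p_2|^2)$. By (17), there is an absolute constant $a\in(0,1)$ such that
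$$F'\ge\tfrac\kappa{10}|p_1|^2|p|^2-B|p|^2\varepsilon\qquad\text{when }|p|\le a.\tag{20}$$

*Step 1: $F$ becomes positive.* By (7), at time zero we have $|p|+\sqrt W\le B_0\delta$, $|p_1|\ge\vartheta\delta/2$ and $F\ge-2\kappa^3\delta^3$. While $|p|+\sqrt W\le2B_0\delta$, both $|p'|$ and $(\sqrt W)'$ are at most $B\kappa\delta^2$. Take $t_1=c_1/(\kappa\delta)$ with $c_1$ small. On $[0,t_1]$ we then have
$$|p|+\sqrt W\le2B_0\delta,\qquad|p_1|\ge\vartheta\delta/4 .$$
Integrating (20) gives $F(t_1)\ge c\delta^3$ for small $\kappa$. Hence $LF>|p|^3$ at $t_1$, for a constant $L\ge40$.

*Step 2: growth to a fixed size.* Consider the maximal interval starting at $t_1$ on which
$$\vartheta\delta/8<|p|<a,\qquad LF>|p|^3,\qquad\sqrt W<\kappa^{-1/2}(\delta+\kappa|p|).$$
On this interval $W$ is small and $\varepsilon\le B\kappa^2|p|^2$. Also $F/2\le4\varphi sg\le2F$, so (16) gives
$$\tfrac\kappa2F-B\kappa^2|p|^3\le(|p|^2)'\le2\kappa F+B\kappa^2|p|^3 .$$
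In particular, $|p|'\ge c\kappa|p|^2$. Using (20) and $F\le|p_1|^2|p|$, we also get
$$(LF-|p|^3)'\ge\big(\tfrac L{10}-3\big)\kappa F|p|-B\kappa^2|p|^4>0 .$$
Finally, (19) gives $d\sqrt W/d|p|\le B(\sqrt W+\kappa)$. By Gronwall's inequality, $\sqrt W\le B(\delta+\kappa|p|)$.

For small $\kappa$, the interval can therefore end only at $|p|=a$. This happens at a finite time $t_2$. At that time $\sqrt W\le B\kappa$, and $p$ lies in the compact set
$$\mathcal K=\{p:|p|=a,\ F\ge a^3/L\}.$$

*Step 3: approach to a circle.* The system $\dot p=f(p,0)$ preserves the ball $|p|^2\le2$. We claim that every solution with $F(0)>0$ tends to
$$\mathcal C=\{p:|p_1|=1,\ p_2=p_1^2\}.$$
Let $I(t)=\int_0^ts$. By the computations behind (16) and (17), $e^{2I}g$ and $e^{3I/5}\operatorname{Im}Z$ are constant, and $e^{3I/5}F$ is nondecreasing. Thus $F>0$ and $s\asymp F$. If $I$ were bounded, $F$ would be bounded below by a positive constant, a contradiction. So $\int_0^\infty F=\infty$, $|p|^2\to2$ and $\operatorname{Im}Z\to0$.

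The function $\ell=\log(|p_2|/|p_1|^4)$ satisfies
$$\dot\ell=\tfrac25F\big(|p_2|^{-2}-|p_1|^{-2}\big).$$
Fix $\nu>0$. Since $|p|^2\to2$, at large times $\ell\ge\nu$ implies $|p_2|-|p_1|\ge c_\nu$, and hence $\dot\ell\le-c_\nu'F$. In the same way, $\ell\le-\nu$ implies $\dot\ell\ge c_\nu'F$. Therefore $\ell\to0$. It follows that $|p_1|,|p_2|\to1$ and $Z\to1$, which proves the claim.

By compactness, every solution starting in $\mathcal K$ enters the open $\nu$-neighborhood of $\mathcal C$ by some common time $T_\nu$. For our curve, (19) gives $\sqrt W\le B_\nu\kappa$ on $[t_2,t_2+T_\nu/\kappa]$. On that interval, $p'=\kappa\big(f(p,0)+O_\nu(\kappa)\big)$. For small $\kappa$, Gronwall's inequality gives a time $t_3$ at which
$$\operatorname{dist}(p,\mathcal C)+\sqrt W\le2\nu .$$

*Step 4: trapping.* Put $\mu=(g,\operatorname{Im}Z,\ell)$ and $R^2=|\mu|^2+\tau^2+v^2$. Near $\mathcal C$ we have $|\mu|\asymp\operatorname{dist}(p,\mathcal C)$, $s=1+O(|\mu|)$ and $f=O(|\mu|+|\tau|)$. To first order, $\log|p_1|=-(g+\ell)/5$ and $\log|p_2|=(\ell-4g)/5$. Hence
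$$\mu'=\kappa\big(M_0\mu+O(|\tau|+|\mu|^2)\big)+O(\kappa^3),\qquad M_0=\begin{pmatrix}-2&0&0\\0&-\frac35&0\\ \frac{12}{25}&0&-\frac8{25}\end{pmatrix}.$$
The eigenvalues of $M_0$ are negative, so some $P\succ0$ satisfies $M_0^\top P+PM_0=-2I_3$. Since $\varphi'(0)=-2/25$, we also have $s(\varphi-1)\psi\le-c\tau^2$ for small $R$.

By (15) and (18), the following hold for $R\le R_0$, where $R_0$ is a small constant independent of $\kappa$:
$$\begin{aligned}W'&\le-c\kappa\tau^2+B\kappa^2R^2+B\kappa^3R,\\(\tau v)'&\le-v^2+B\tau^2+B\kappa R^2+B\kappa^3R,\\(\mu^\top P\mu)'&\le-\kappa|\mu|^2+B\kappa\tau^2+B\kappa^3R.\end{aligned}$$
Let $\Lambda=W+c_2(\kappa\tau v+\mu^\top P\mu)$, with $c_2$ small and independent of $\kappa$. For small $\kappa$,
$$\Lambda\asymp R^2,\qquad\Lambda'\le-c\kappa\Lambda+B\kappa^5 .$$
Choose $\nu$ in Step 3 small compared with $R_0$, and then choose $\kappa$. After $t_3$ we have $R<R_0$, and $\limsup R\le B\kappa^2$. Thus $\sigma=v+\kappa s=\kappa+O(\kappa^2)$ at large times.

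In all four steps, $|p|^2\le2$ and $|\tau|,|v|\le1/10$. This gives $|w-w^*|\le3$. ∎

### A.4 Proof of Theorem 2 and Corollary 1

Put $\vartheta=\theta/36$, and fix $\kappa$ as in Lemma 2. We choose $\eta$ next, and then $\delta_0$ and $K$. Note that $h\le\delta_0/K$ can be made as small as needed.

*Reduction to $(X,y)$.* The first line of (4) reads $U=M_1V$, where $M_1=I-h\mathcal A^*y-h^2\mathcal A^*\pi$ and $\pi=\mathcal A(M_1X)-b$. This is a linear system for $\pi$, with matrix $I+h^2[\operatorname{tr}(A_iA_jX)]_{ij}$. Likewise $V_+=M_2U$.

Hence $(X^k,y^k)$, with $X^k=V^k(V^k)^\top$, evolves by a map that does not depend on $r$. For small $h$, this map is analytic on the chart of Lemma 1, and it fixes $w^*$. Whenever $|w^k-w^*|\le4$,
$$w^{k+1}=w^k+h\big(\Omega w^k+\eta G(w^k)\big)+O(h\eta^2|w^k-w^*|^2)+O_\eta(h^2|w^k-w^*|).$$

The isometries $e^{t\Omega}$ fix $w^*$, preserve $d$ and $\sigma$, and commute with $G$. Let $w(t)$ interpolate linearly the points $e^{-kh\Omega}w^k$, placed at times $t=kh\eta$. Then $d(t)\ge0$ and
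$$|w'-G(w)|\le B\eta|w-w^*|^2+B_\eta h|w-w^*|.$$
Choose $\eta$ so that $B\eta\le\kappa^3/4$, and write $\delta'=|w^0-w^*|$. If
$$B_\eta h\le\kappa^3\delta'/2,\tag{21}$$
then (8) holds with $\delta'$ in place of $\delta$, and with half of its right side to spare.

*The initial point.* Write $V^0=V^*+\Delta$ and $x_i=\langle E_iV^*,\Delta\rangle$. The matrices $E_iV^*$ are orthonormal, so the law of $x\in\mathbb R^3$ is rotation invariant. In particular, $|x_1|/|x|$ is uniform on $[0,1]$. For some $c_r>0$, with probability at least $1-\theta$,
$$|x_1|\ge\tfrac\theta2|x|,\qquad c_r\delta\le|x|\le\delta .$$
We also have $\eta\xi=x+O_\eta(\delta^2)$ and $\eta|\upsilon|\le h\le\delta/K$. On this event, (14) gives, for small $\delta_0$ and large $K$,
$$\tfrac13|\xi|\le\delta'\le3|\xi|,\qquad|\alpha(0)|\ge\tfrac\theta{12}|\xi|,\qquad\operatorname{Re}\big(\bar\alpha(0)^2\beta(0)\big)=O\big(|\xi|^2|\upsilon|+|\xi|^4\big).$$
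For the last estimate, note that at $\upsilon=0$ the linear part of $\alpha$ is real and that of $\beta$ is imaginary. After decreasing $\delta_0$ and increasing $K$, both (7) and (21) hold.

*Conclusions.* By Lemma 2 and induction on $k$, we have $|w^k-w^*|\le3$ for all $k$. This proves the first assertion. Lemma 2 also gives $\sigma^k\ge\kappa/2$ for large $k$.

Since $\det X_+=(\det M_1\det M_2)^2\det X$, one step multiplies $d$ by an analytic function of $(w,h)$. This function equals $1$ at $h=0$, and its $h$-derivative there is the logarithmic derivative of $d$ along the flow. Take $\eta$ small compared with $\kappa$. For large $k$, Lemma 1 gives
$$d^{k+1}=\big(1-2h\eta(\sigma^k+O(\eta))+O_\eta(h^2)\big)d^k\le\big(1-\tfrac12h\eta\kappa\big)d^k .$$
On the chart, $X_{11}=1+O(\eta)\ge1/2$, so $\lambda_{\min}(X^k)\le2\det X^k$. This proves the second assertion.

Choose unit vectors $u_k$ with $(V^k)^\top u_k\to0$. Then
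$$u_k^\top\big(X^*-U^k(V^k)^\top\big)u_k\ge\eta^2-o(1).$$
Since $\mathcal A$ is injective on $\mathbb S^2$, the residual is eventually bounded away from zero. The matrix $\widehat U^k=\frac12(I+M_2^{-1})V^k$ also has second singular value tending to zero, so the same argument applies to it. This proves the third assertion.

A perturbation of size $\epsilon$ in $(\mathcal A,b)$ changes each step, and the factor multiplying $d$, by $O_\eta(h\epsilon)$ in the same chart. For fixed $r$ and $\delta$ and small $\epsilon$, the spare half of (8) absorbs this change. The remaining estimates persist with a smaller $c$.

For Corollary 1, the blocks evolve independently. Multiplying the factors of one block by $\sqrt N$ turns its iteration into (3) for the original instance, with parameters $(\rho/N,\gamma)$. Thus $h=N^{-1/2}$, and Theorem 2 applies to each block. ∎

### A.5 Proof of Theorem 3

Put $t=\rho/\gamma$ and $y=(\lambda-\lambda^*)/\rho$, and keep the notation of Section A.1. One step is now a smooth map
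$$z_+=z+t\tilde{\mathcal F}(z)+O(t^2D(z)),$$
where
$$\tilde{\mathcal F}(V,y)=\Big(-2\big[\tilde S+\mathcal A^*(y+\mathcal A(VV^\top)-b)\big]V,\ \ \mathcal A(VV^\top)-b\Big).$$
The derivative of $\tilde{\mathcal F}$ at $z^*$ sends $(\Delta,y)$ to $(-2H\Delta-2J^\top y,\ 2J\Delta)$. Let $\mathcal E=D^2+\nu\,y^\top(\mathcal A(VV^\top)-b)$. For $u\in\mathcal N$,
$$\nabla\mathcal E\cdot\tilde{\mathcal F}=-4\langle\Delta,H\Delta\rangle+4\nu\big(|J\Delta|^2-\langle J^\top y,H\Delta\rangle-|J^\top y|^2\big)+O(|u|^3).$$
Section A.1 shows that $\langle\Delta,H\Delta\rangle\ge c\|\Delta\|^2$ and $|J^\top y|\ge c|y|$ on $\mathcal N$. For small $\nu>0$, the quadratic part above is therefore negative definite, and $\frac34D^2\le\mathcal E\le\frac54D^2$ nearby. Hence
$$\mathcal E(z_+)\le\big(1-ct+BtD(z)+Bt^2\big)\mathcal E(z).$$
For small $t$, this gives the stated rate on a neighborhood independent of $t$. Convergence of the iterates follows as in Section A.1. ∎
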